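\documentclass[reqno]{amsart}
\usepackage{amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\conv}{conv}

\begin{document}
\title[Complexity of generalized CQ methods]
{Sharp complexity exponents for generalized CQ methods in Euclidean spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The CQ, monotone Q, monotone C and monotone CQ methods share one
convergence proof, which shows that a residual $\varepsilon$ is reached
in $O(\varepsilon^{-2})$ steps. We determine the true worst-case exponent
of all four methods, in the generalized form of He and Shi, in every
dimension $d\geq2$. No error bound is assumed. For the first two methods
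the exponent is $2$. For the last two it is $\gamma_d<2$, where
$\gamma_2=1$, $\gamma_3=4/3$ and $\gamma_{d+2}=1+\gamma_d/2$. The upper
bound follows from an inequality for the projections of a point onto any
decreasing sequence of convex sets. In particular, it applies to the
classical shrinking projection method.
\end{abstract}

\maketitle

\section{Introduction}

Let $C$ be a nonempty closed convex set in a real Hilbert space. Let
$T:C\to C$ be nonexpansive, that is, $\|Tx-Ty\|\leq\|x-y\|$ on $C$, and
suppose that its fixed point set $F(T)$ is nonempty. Write $P_K$ for the
metric projection onto $K$. Fix $x_0\in C$ and numbers
$0<\alpha\leq\alpha_n\leq1$. With an iterate $x_n$ one associates
\begin{equation}
\left\{\begin{array}{l}
y_n=(1-\alpha_n)x_n+\alpha_nTx_n,\\
C_n=\{z\in C:\|y_n-z\|\leq\|x_n-z\|\},\\
Q_n=\{z\in C:\langle z-x_n,x_n-x_0\rangle\geq0\}.
\end{array}\right.
\end{equation}
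The basic result on these sets is due to Nakajo and Takahashi. The
underlying idea goes back to Haugazeau \cite{H}; see also \cite{BC}.

\begin{theorem}[see \cite{NT}]
The sequence $x_{n+1}=P_{C_n\cap Q_n}x_0$ converges in norm to
$P_{F(T)}x_0$.
\end{theorem}

Takahashi, Takeuchi and Kubota \cite{TTK} and Su and Qin \cite{SQ} gave
variants that retain the earlier sets. He and Shi \cite{HS} showed that
$C_n$ may be replaced by any closed convex set $C_n^*$ with
$F(T)\subset C_n^*\subset C_n$. We call such sets \emph{admissible}. They
considered four methods, which can be written as
$x_{n+1}=P_{K_{n+1}}x_0$ with $K_0=C$ and
\begin{equation}\label{four}
K_{n+1}=\left\{\begin{array}{ll}
C_n^*\cap Q_n&\text{(CQ method)},\\
C_n^*\cap Q_0\cap\dots\cap Q_n&\text{(monotone Q method)},\\
K_n\cap C_n^*&\text{(monotone C method)},\\
K_n\cap C_n^*\cap Q_n&\text{(monotone CQ method)}.
\end{array}\right.
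\end{equation}
They proved that the convergence theorem for each method implies the one
for the next, and that the last two are equivalent. We call a method
\emph{classical} if $C_n^*=C_n$. The classical monotone C method is the
shrinking projection method of \cite{TTK}.

\begin{remark}
These implications do not tell us whether retaining earlier sets saves
any steps. Put $\Delta=\dist(x_0,F(T))$. All four methods satisfy
$\|x_n-x_0\|\leq\Delta$ and
$$
\frac{\alpha^2}{4}\|x_n-Tx_n\|^2\leq\|x_{n+1}-x_n\|^2
\leq\|x_{n+1}-x_0\|^2-\|x_n-x_0\|^2 .
$$
Hence
\begin{equation}\label{old}
\sum_{n\geq0}\|x_n-Tx_n\|^2\leq4\Delta^2/\alpha^2,
\end{equation}
and a residual $\varepsilon$ is reached in $O((\Delta/\varepsilon)^2)$
steps. We know of no better exponent in the literature for any of the
four methods, even in the plane, without further assumptions on $T$.
Pang \cite{P} obtained rates for Haugazeau's method under a linear error
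bound, and suggested keeping more half-spaces to accelerate it.
\end{remark}

This paper finds the exact exponents. Define
\begin{equation}
\gamma_2=1,\qquad\gamma_3=\tfrac43,\qquad\gamma_{d+2}=1+\tfrac12\gamma_d .
\end{equation}
Thus $\gamma_{2j+2}=2-2^{-j}$ and $\gamma_{2j+3}=2-\frac23\,2^{-j}$, and
the sequence begins $1,\frac43,\frac32,\frac53,\frac74,\frac{11}6$.

\begin{theorem}\label{intro}
In $\R^d$, $d\geq2$, the worst-case number of steps that the methods
\eqref{four} need to reach $\|x_n-Tx_n\|\leq\varepsilon$ is
$$
\begin{array}{ll}
\Theta\big((\Delta/\varepsilon)^2\big)
&\text{for the CQ and monotone Q methods},\\[2pt]
(\Delta/\varepsilon)^{\gamma_d+o(1)}
&\text{for the monotone C and monotone CQ methods},
\end{array}
$$
as $\Delta/\varepsilon\to\infty$. The worst case is taken over $C$, $T$,
$x_0$ and the admissible sets.
\end{theorem}

So retaining the sets $C_n^*$ improves the exponent in every finite
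dimension, while retaining the sets $Q_n$ never does. The theorem is
about these particular methods; Halpern's iteration needs only
$O(\Delta/\varepsilon)$ steps \cite{L}. On the other hand, our upper bound
uses nothing about $T$ except the depth of the cuts, so it also covers
hybrid methods for pseudo-contractions.

The proof combines two facts about projections onto nested sets. The
iterates lie on a curve that is $\frac12$-H\"older in the parameter
$\|x_n-x_0\|^2$, and each iterate is separated from the convex hull of its
successors. We show that the first fact forces many iterates to have a
large set of separating functionals, unless a large subsequence is
separated by a much wider margin. A random section of codimension two
through these sets then gives the recursion for $\gamma_d$.

Some of the tools are classical. Averaging over separating functionals
is the mean width argument for self-contracted curves \cite{MP,DDDL}.
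Lemma \ref{pack} is a form of the packing argument for Macbeath regions
\cite{ELR,BL}. One of our examples orders lattice points by interleaving
binary digits, as in \cite{M}.

Section 2 contains the geometric lemmas and Section 3 the main
inequality. Section 4 applies it to fixed point problems, Section 5 gives
the matching examples, and Section 6 compares the four methods.

\section{Preliminaries and lemmas}

We write $X\lesssim Y$ if $X\leq cY$, where $c$ depends only on the
dimension and on parameters declared to be fixed. The cardinality of $S$
is $|S|$.

\begin{lemma}[see \cite{J}]
For every convex body $K\subset\R^k$ there are a point $a$ and an
ellipsoid $E$ centered at $0$ such that $a+E\subset K\subset a+kE$.
\end{lemma}

We call the semi-axes $w_1(K)\geq\dots\geq w_k(K)$ of $E$ the
\emph{widths} of $K$. Note that $K-\xi\subset2kE$ for each $\xi\in K$, and
that $K\subset K'$ implies $w_i(K)\leq kw_i(K')$.

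The next lemma is Kirszbraun's extension theorem with the squares
expanded.

\begin{lemma}[see \cite{K}]\label{kirsz}
Suppose that $x_i,G_i\in\R^d$ satisfy
\begin{equation}\label{coco}
\langle G_i-G_j,x_i-x_j\rangle\geq\|G_i-G_j\|^2\quad\text{for all }i,j.
\end{equation}
Then there is a nonexpansive $T:\R^d\to\R^d$ with $Tx_i=x_i-2G_i$.
Moreover,
$$
\|x_i-z\|^2-\|Tx_i-z\|^2=4\big(\langle G_i,x_i-z\rangle-\|G_i\|^2\big),
\qquad z\in\R^d .
$$
\end{lemma}

It will be convenient to regard the iterates as affine functions. Let $B$
be the closed unit ball of $\R^k$, $k\geq0$. For an affine function $f$
put $\|f\|_B=\max_B|f|$, so that $\|\nabla f\|\leq\|f\|_B$. A sequence
$f_1,\dots,f_N$ of affine functions is \emph{exposed with margin $c$} if
there are points $\xi_n\in B$ with
$$
f_n(\xi_n)\geq f_m(\xi_n)+c\qquad(m>n).
$$
It is a \emph{$(k,R)$-chain} if it is exposed with margin $1$ and there
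are times $t_n$, lying in an interval of length $R^2$, such that
\begin{equation}\label{holder}
\|f_m-f_n\|_B^2\leq t_m-t_n\qquad(m>n).
\end{equation}
Let $N_k(R)$ be the largest length of a $(k,R)$-chain. Clearly
$$
N_k(R)\leq R^2+1,\qquad N_0(R)\leq R+1 .
$$
Subsequences of chains are chains. A sequence with margin $c$ that
satisfies \eqref{holder} has at most $N_k(R/c)$ terms. After an affine
change of variable, the same holds with $B$ replaced by any ball in a
$k$-dimensional affine space.

Now let $k\geq1$ and let $f_1,\dots,f_N$ be exposed with margin $1$. For
$n<N$ put
$$
g_n=f_n-\max_{m>n}f_m,\qquad
\Gamma_n=\{\xi\in B:g_n(\xi)\geq\tfrac12\}.
$$
We call the convex body $\Gamma_n$ the \emph{cell} of $n$. Since $g_n$ is
concave and $g_n(\xi_n)\geq1$, we have for $s\geq0$
\begin{equation}\label{homo}
\xi\in B,\quad g_n(\xi)\geq-s\quad\Longrightarrow\quad
\xi-\xi_n\in2(s+1)(\Gamma_n-\xi_n).
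\end{equation}
In particular, if $\|f_m-f_n\|_B\leq R$ for all $m,n$, then
$1/R\lesssim w_i(\Gamma_n)\leq1$. For an interval $I$ of indices not
containing $N$, we write
$$
\sigma_I=\max\{f_m:m>\max I\}.
$$

The following two lemmas bound the number of large cells and the number
of small cells, respectively.

\begin{lemma}\label{slice}
Let $(f_n)$ be a $(k,R)$-chain and let $1\leq j\leq k$. Suppose that
$\Gamma_n'\subset B$ are convex bodies such that $f_n\geq f_m+\frac12$ on
$\Gamma_n'$ for all $m>n$. Then
$$
\sum_nw_1(\Gamma_n')\cdots w_j(\Gamma_n')\lesssim N_{k-j}(2R).
$$
\end{lemma}

\begin{proof}
Choose $j$ of the $k$ coordinates at random, and fix them at independent
uniform values in $[-1,1]$. This defines an affine subspace $A$ of
dimension $k-j$. By the Cauchy--Binet formula, some projection of
$\Gamma_n'$ onto $j$ coordinates has volume
$\gtrsim w_1(\Gamma_n')\cdots w_j(\Gamma_n')$. So $A$ meets $\Gamma_n'$
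with probability at least a constant times this product. The functions
$f_n$ for which this happens are exposed with margin $\frac12$ on the ball
$A\cap B$. There are at most $N_{k-j}(2R)$ of them, and we take
expectations.
\end{proof}

\begin{lemma}\label{pack}
Let $f_1,\dots,f_N$ be exposed with margin $1$. Let $I=\{1,\dots,M\}$
with $M<N$, let $D\geq1$, and suppose that $f_n\leq\sigma_I+D$ on $B$ for
all $n\in I$. If $X\subset I$ and the gradients $\nabla f_n$, $n\in X$,
lie in a ball of radius $\rho$, then
$$
\sum_{n\in X}\ \prod_{i=1}^k
\min\Big\{1,\frac1{\rho\,w_i(\Gamma_n)}\Big\}\lesssim D .
$$
\end{lemma}

\begin{proof}
For $n\in X$ let
$$
V_n=\{v\in\R^k:\|v\|\leq\rho,\
|\langle v,\xi-\xi_n\rangle|\leq\tfrac18\text{ for all }\xi\in\Gamma_n\}.
$$
This set contains a box with sides
$\gtrsim\min\{\rho,1/w_i(\Gamma_n)\}$. Let $\Phi_n$ be the set of affine
functions
$$
\phi=f_n+\langle v,\cdot-\xi_n\rangle+\tau,\qquad
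v\in V_n,\quad|\tau|\leq\tfrac14 .
$$
In the coordinates $(\nabla\phi,\phi(0))$ its volume is
$\frac12\operatorname{vol}V_n$.

Put $g_n^-=\max\{0,-g_n\}$, so that $f_n+g_n^-=\max_{m\geq n}f_m$. By
\eqref{homo}, $|\langle v,\xi-\xi_n\rangle|\leq\frac14(1+g_n^-(\xi))$ for
$\xi\in B$. Hence each $\phi\in\Phi_n$ satisfies
$$
\phi\leq\max_{m\geq n}f_m+\tfrac12\ \text{ on }B,\qquad
\phi(\xi_n)\geq\max_{m>n}f_m(\xi_n)+\tfrac34 .
$$
These inequalities show that the sets $\Phi_n$ are pairwise disjoint.
They also give $0\leq\max_B(\phi-\sigma_I)\leq D+\frac12$. For a given
gradient, this confines $\phi(0)$ to an interval of length $D+\frac12$.
The gradients lie in a ball of radius $2\rho$. Therefore
$\sum_{n\in X}\operatorname{vol}V_n\lesssim D\rho^k$, as required.
\end{proof}

\begin{lemma}\label{line}
Let $k=1$ and $s\geq1$. If $f_1,\dots,f_N$ are exposed with margin
$\frac12$ and $\|f_n\|_B\leq s$ for all $n$, then $N\lesssim s^{3/2}$.
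\end{lemma}

\begin{proof}
Double the functions and append the constant $-2s-1$. The new sequence
has margin $1$, and its $N$ cells are intervals of lengths
$\ell_n\gtrsim1/s$. A point of $B$ lies in at most $8s+1$ cells, so
$\sum\ell_n\lesssim s$. Lemma \ref{pack}, with $\rho=2s$ and $D=4s+1$,
gives $\sum1/\ell_n\lesssim s^2$. By the Cauchy--Schwarz inequality,
$N^2\lesssim s^3$.
\end{proof}

In the next two lemmas $j\in\{1,2\}$, $j\leq k$, and $c_0=1/(64k)$. The
first says that one function cannot lie just below many thin cells that
belong to the same layer.

\begin{lemma}\label{edge}
Let $f_1,\dots,f_N$ be exposed with margin $1$. Let $J$ be an interval of
indices and let $z>\max J$. Suppose that $\|f_m-f_n\|_B\leq\rho$ for
$m,n\in J\cup\{z\}$. For $s\geq1$ let $X$ be the set of $n\in J$ with
$$
w_j(\Gamma_n)\leq\frac{c_0}{s\rho},\qquad
f_n\leq\sigma_J+s\ \text{ on }B,\qquad
f_n(\xi_n)\leq f_z(\xi_n)+s .
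$$
Then $|X|\lesssim s^{(j+1)/2}\log(2\rho)$.
\end{lemma}

\begin{proof}
The margin forces $\rho\geq1$. Subtracting $f_z$ from every function, we
may assume $f_z=0$. Consider the compact convex set
$K=\{\xi\in B:\sigma_J(\xi)\leq s\}$. For $n\in X$ we have
$$
\xi_n\in K,\qquad f_n(\xi_n)\geq1,\qquad f_n\leq2s\ \text{ on }K.
$$

Let $\xi\in K$ with $\|\xi-\xi_n\|\leq1/\rho$. Then
$f_n(\xi)\geq f_m(\xi)$ for all later $m\in J$, and
$f_n(\xi)\geq0\geq\sigma_J(\xi)-s$. So $g_n(\xi)\geq-s$. Let $L_n$ be the
affine subspace through $\xi_n$ parallel to the first $j-1$ axes of the
ellipsoid of $\Gamma_n$. Put $\omega=1/(8\rho)$. By \eqref{homo},
$\dist(\xi,L_n)\leq8ks\,w_j(\Gamma_n)\leq\omega$. Since $K$ is convex, it
follows that
\begin{equation}\label{cone}
\dist(\xi,L_n)\leq\max\{\omega,\tfrac18\|\xi-\xi_n\|\}
\qquad\text{for all }\xi\in K.
\end{equation}

Suppose $j=1$. Then $L_n=\{\xi_n\}$, so $K$ lies within $\omega$ of
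$\xi_n$. At any fixed point of $K$, the values of the $f_n$, $n\in X$, lie
in $[0,2s]$ and differ pairwise by at least $\frac78$. Thus
$|X|\lesssim s$.

Suppose $j=2$. Choose $a,b\in K$ with $\|a-b\|=\ell$ equal to the diameter
of $K$. We claim that each $\xi_n$, $n\in X$, is within $4\omega$ of a
point $\xi_n'\in[a,b]$. This is clear if $\ell\leq4\omega$. Otherwise
\eqref{cone} puts $a$ and $b$ within $\ell/4$ of the line $L_n$. So the
angle between $L_n$ and $[a,b]$ is at most $\pi/6$. Let $\xi_n'$ be the
orthogonal projection of $\xi_n$ onto the line through $a$ and $b$. It
belongs to $[a,b]$, because $\ell$ is the diameter. Now
$$
\tfrac{\sqrt3}2\|\xi_n'-\xi_n\|\leq\dist(\xi_n',L_n)
\leq\max\{\omega,\tfrac18\|\xi_n'-\xi_n\|\},
$$
which proves the claim. As $4\omega\rho=\frac12$, the functions $f_n$,
$n\in X$, are exposed with margin $\frac12$ at the points $\xi_n'$, and
$f_n(\xi_n')\geq\frac12$.

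Divide $[a,b]$ dyadically towards both ends into $O(\log2\rho)$ segments.
Each segment $U$ either has length at most $1/\rho$, or has length at
most its distance from $\{a,b\}$. Let $\xi_n'\in U$. In the first case
$f_n\geq-\frac12$ on $U$. In the second case we may move from $\xi_n'$ by
the length of $U$ in either direction and stay in $K$, where $f_n\leq2s$.
So $f_n$ varies by at most $2s$ on $U$. In both cases $|f_n|\leq2s$ on
$U$. By Lemma \ref{line}, $U$ accounts for $O(s^{3/2})$ indices.
\end{proof}

We now show that almost all functions with thin cells lie close to the
maximum of the much later functions. The number of exceptions is
controlled by chains with a wide margin. This will allow us to apply
Lemma \ref{pack}.

\begin{lemma}\label{flat}
Fix an integer $L\geq1$. Let $R\geq2$, $D\geq1$ and $w>0$, and let
$b\geq4$ be an integer with $b^L\geq R^2+1$. Put
$$
s=(k+2)4^LbD,\qquad\rho=\frac{c_0}{sw}.
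$$
Let $f_1,\dots,f_N$ be a $(k,R)$-chain. Partition $\{1,\dots,N-1\}$ into
intervals, called windows, on each of which $t_n$ varies by at most
$\rho^2$. Then every $n<N$ with $w_j(\Gamma_n)\leq w$ satisfies
\begin{equation}\label{low}
f_n\leq\sigma_W+4^LD\ \text{ on }B,\quad
\text{where $W$ is the window of $n$},
\end{equation}
with $O\big(b^3D^{(j+1)/2}N_k(R/D)\log R\big)$ exceptions.
\end{lemma}

\begin{proof}
Let $S_0=\{n<N:w_j(\Gamma_n)\leq w\}$ and
$E=b^3D^{(j+1)/2}N_k(R/D)\log R$. For $S\subset S_0$ and an interval $I$
put
$$
\sigma_I^S=\max\{f_m:m\in S\cup\{N\},\ m>\max I\}\leq\sigma_I .
$$
Define $Z(S)\subset S$ by going through $S$ in decreasing order. An index
$n$ is placed in $Z(S)$ if, somewhere on $B$, the function $f_n$ exceeds
by more than $D$ the maximum of $f_N$ and the functions already chosen.
The chosen functions are exposed with margin $D$. Hence
\begin{equation}\label{greedy}
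|Z(S)|\leq N_k(R/D),\qquad
\sigma_I^S\leq\sigma_I^{Z(S)}+D\ \text{ on $B$ for every $I$}.
\end{equation}

For $0\leq\ell\leq L$, cut each window from left to right into intervals
of $b^\ell$ indices, the last of which may be shorter. Call these the
$\ell$-blocks. The $0$-blocks are singletons, the $L$-blocks are the
windows, and an $\ell$-block consists of at most $b$ blocks of level
$\ell-1$. Put $D_\ell=4^\ell D$. We prove the following by induction on
$\ell$; the case $\ell=L$, $S=S_0$ implies the lemma.

\smallskip
$(A_\ell)$ \emph{For every $S\subset S_0$, all but $O(E)$ indices
$n\in S$ satisfy $f_n\leq\sigma_I^S+D_\ell$ on $B$, where $I$ is the
$\ell$-block of $n$.}
\smallskip

For $\ell=0$ all exceptions belong to $Z(S)$. Let $\ell\geq1$, assume
$(A_{\ell-1})$, and fix $S$. For $n\in S$ with $\ell$-block $I$, put
$h_n=\max_B(f_n-\sigma_I^S)$. Then $h_n\leq R$. Put
$H_i=D_\ell(b/2)^i$, so that $H_L\geq b^{L/2}\geq R$. It suffices to show,
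for each $1\leq i\leq L$, that only $O(E)$ indices satisfy
$H_{i-1}<h_n\leq H_i$.

Let $S'=\{n\in S:h_n\leq H_i\}$ and $Z=Z(S')$. Apply $(A_{\ell-1})$ to
$S'$ and discard the $O(E)$ exceptions. Let $n\in S'$ be a remaining index
with $h_n>H_{i-1}$, and let $J\subset I$ be its blocks of levels $\ell-1$
and $\ell$. By \eqref{greedy},
$$
f_n\leq\sigma_J^Z+D_{\ell-1}+D\leq\sigma_J^Z+\tfrac12D_\ell
\quad\text{on }B.
$$
By the minimax theorem there are weights $\theta_m\geq0$ with sum $1$,
indexed by the members of $Z\cup\{N\}$ after $J$, such that
\begin{equation}\label{comb}
f_n\leq\sum_m\theta_mf_m+\tfrac12D_\ell\quad\text{on }B.
\end{equation}
By Carath\'eodory's theorem we may assume that at most $k+2$ weights are
nonzero. Let $\theta$ be the total weight of the indices in $I$. For these
indices $f_m\leq\sigma_I^S+H_i$, and for the others $f_m\leq\sigma_I^S$.
Therefore
$$
H_{i-1}<h_n\leq\theta H_i+\tfrac12D_\ell\leq\theta H_i+\tfrac12H_{i-1},
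$$
and $\theta>1/b$. So some $z\in Z\cap I$ after $J$ has
$\theta_z\geq1/((k+2)b)$. Evaluate \eqref{comb} at $\xi_n$, where all the
differences $f_n-f_m$ are positive. This gives
$$
f_n(\xi_n)-f_z(\xi_n)\leq\frac{D_\ell}{2\theta_z}\leq s .
$$
Also $f_n\leq\sigma_J+s$ on $B$. Thus $n$ belongs to the set $X$ of Lemma
\ref{edge} for the pair $(J,z)$, with $\min\{\rho,R\}$ in place of $\rho$.

Since $J$ and $z$ lie in the same $\ell$-block, there are at most $b|Z|$
such pairs. They account for
$O(b\,N_k(R/D)\,s^{(j+1)/2}\log R)=O(E)$ indices. This proves $(A_\ell)$.
\end{proof}

\begin{lemma}\label{chain}
For fixed $k\geq0$ and $p>\gamma_{k+2}$ we have $N_k(R)\lesssim(1+R)^p$.
\end{lemma}

\begin{proof}
Let $\beta_k=\limsup_{R\to\infty}\log N_k(R)/\log R$. Then $\beta_k\leq2$
and $\beta_0\leq1$. It suffices to prove
\begin{equation}\label{rec}
\beta_1\leq\tfrac43,\qquad
\beta_k\leq\max\{\tfrac32,\,1+\tfrac12\beta_{k-2}\}\quad(k\geq2).
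\end{equation}
Let $k\geq1$ and $j=\min\{k,2\}$. Fix $\eta\in(0,1)$ and an integer
$L\geq1$. For large $R$ put $D=R^\eta$ and $b=\lceil R^{3/L}\rceil$, and
take a $(k,R)$-chain of length $N=N_k(R)$.

The widths of the cells fall into $O(\log R)$ dyadic classes. So there is
$w\gtrsim1/R$ such that
$$
S_0=\{n<N:w/2<w_j(\Gamma_n)\leq w\}
$$
has $|S_0|\gtrsim N/\log R$. Define $s$ and $\rho$ as in Lemma \ref{flat},
and form the windows by cutting the time interval into at most
$1+R^2/\rho^2$ pieces. Let $S_1$ be the set of $n\in S_0$ that satisfy
\eqref{low}. If $|S_1|\leq\frac12|S_0|$, then Lemma \ref{flat} gives
\begin{equation}\label{alt1}
N\lesssim b^3D^{(j+1)/2}N_k(R/D)\log^2R .
\end{equation}

Suppose instead that $|S_1|>\frac12|S_0|$. For a window $W$, consider the
subsequence formed by $S_1\cap W$ and all the indices after $W$. For
$n\in S_1\cap W$, let $\Gamma_n'$ be the cell of $n$ in this subsequence,
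and write $w_i(n)=w_i(\Gamma_n')$. Since $\Gamma_n\subset\Gamma_n'$, we
have $w_j(n)\geq w/(2k)$. Choose $w'\geq w/(2k)$ such that
$$
S_2=\{n\in S_1:w'/2<w_j(n)\leq w'\}
$$
has $|S_2|\gtrsim N/\log^2R$.

Put $\rho'=c_0/(2ksw')\leq\rho$. Refine the windows into intervals on
which $t_n$ varies by at most $\rho'^2$. The number of these intervals is
$$
O(1+R^2/\rho'^2)=O\big((bDRw')^2\big).
$$
On each of them the gradients $\nabla f_n$ lie in a ball of radius
$\rho'$. By \eqref{low}, Lemma \ref{pack} applies to the subsequence
belonging to $W$, with $4^LD$ in place of $D$. We take for $X$ the part of
$S_2$ in one interval. For $n\in S_2$ we have $\rho'w_j(n)\leq1$, so the
product in Lemma \ref{pack} is at least $w_j(n)/w_1(n)$. Summing over the
intervals and dividing by $w'^2$, we get
\begin{equation}\label{key}
\sum_{n\in S_2}\frac1{w_1(n)w_j(n)}\lesssim b^2D^3R^2 .
\end{equation}

On the other hand, Lemma \ref{slice} applies to $(f_n)_{n\in S_2}$ and
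the bodies $\Gamma_n'$. For $k=1$ it gives $\sum_{S_2}w_1(n)\lesssim R$.
For $k\geq2$ it gives $\sum_{S_2}w_1(n)w_2(n)\lesssim N_{k-2}(2R)$. We
combine these bounds with \eqref{key} by H\"older's inequality and obtain
\begin{equation}\label{alt2}
|S_2|^3\lesssim b^2D^3R^4\quad(k=1),\qquad
|S_2|^2\lesssim b^2D^3R^2N_{k-2}(2R)\quad(k\geq2).
\end{equation}

For every large $R$, either \eqref{alt1} or \eqref{alt2} holds. Take
logarithms, let $R\to\infty$, and then let $L\to\infty$. The result is
\begin{align*}
\beta_1&\leq\max\{\eta+(1-\eta)\beta_1,\ \eta+\tfrac43\},\\
\beta_k&\leq\max\{\tfrac32\eta+(1-\eta)\beta_k,\
\tfrac32\eta+1+\tfrac12\beta_{k-2}\}\qquad(k\geq2).
\end{align*}
The first entries of the maxima give $\beta_1\leq1$ and
$\beta_k\leq\frac32$, respectively. Letting $\eta\to0$ proves \eqref{rec}.
\end{proof}

\section{Main result}

We now return to projections. The normalized functionals on $\R^d$ form a
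set of dimension $d-1$. The radial direction lets us remove one more
dimension, so that Lemma \ref{chain} is used with $k=d-2$.

\begin{theorem}\label{main}
Let $d\geq2$ and $p>\gamma_d$. Let $K_0\supset K_1\supset\cdots$ be
nonempty closed convex subsets of $\R^d$, let $x_0\in K_0$, and put
$x_n=P_{K_n}x_0$. Suppose that $\|x_n-x_0\|\leq\Delta$ for all $n$. Then,
for every $i\geq0$,
$$
\sum_{n\geq i}\dist(x_n,K_{n+1})^p
\leq c(d,p)\big(\Delta^2-\|x_i-x_0\|^2\big)^{p/2}.
$$
\end{theorem}

\begin{proof}
Assume $x_0=0$. Put $t_n=\|x_n\|^2$, $\delta_n=\dist(x_n,K_{n+1})$ and
$\tau=\Delta^2-t_i$. For $m>n$ we have $x_m\in K_n$, and therefore
\begin{equation}\label{obtuse}
\langle x_n,x_m-x_n\rangle\geq0,\qquad\|x_m-x_n\|^2\leq t_m-t_n .
\end{equation}
In particular $\delta_n\leq\sqrt\tau$ for $n\geq i$. It is enough to show
that, for every fixed $p>\gamma_d$,
\begin{equation}\label{weak}
|\{n\geq i:\delta_n\geq\varepsilon\}|\lesssim R^p\log^2(2R),
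\qquad R=\sqrt\tau/\varepsilon\geq1 .
\end{equation}
Indeed, the theorem follows by using \eqref{weak} with a slightly smaller
exponent and summing over dyadic values of $\varepsilon$. By scaling we
may take $\varepsilon=1$. From now on we consider only the indices counted
in \eqref{weak}.

By \eqref{obtuse}, at most one of them has $\|x_n\|<1$. The others lie in
$O(\log2R)$ shells $r\leq\|x_n\|<2r$ with $r\geq1$. Fix one shell. On it
$t_n$ varies by at most $\min\{R^2,4r^2\}$. So, after decreasing $R$, we
may assume $1\leq R\leq2r$.

Put $e_n=-x_n/\|x_n\|$. Since $\delta_n\geq1$, there is a unit vector
$\nu_n$ with $\langle\nu_n,x_n-x_m\rangle\geq1$ for all $m>n$. Let $v_n$
be the component of $\nu_n$ orthogonal to $e_n$. For $0\leq\theta\leq1$,
the vector $e_n+\theta v_n$ is the sum of $\theta\nu_n$ and a nonnegative
multiple of $e_n$. Hence \eqref{obtuse} gives
\begin{equation}\label{segment}
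\langle e_n+\theta v_n,x_n-x_m\rangle\geq\theta
\qquad(m>n,\ 0\leq\theta\leq1).
\end{equation}

If $\|v_n\|\leq R^{-1/2}$, then \eqref{segment} yields
$$
1\leq\|x_m\|-\|x_n\|+R^{-1/2}(t_m-t_n)^{1/2}\qquad(m>n).
$$
So between two such indices either the norm increases by at least
$\frac12$, or its square increases by at least $R/4$. There are at most
$1+6R$ such indices.

The other indices fall into $O(\log2R)$ classes
$\varphi/2<\|v_n\|\leq\varphi$, where $R^{-1/2}\leq\varphi\leq1$. Fix one
class and put
$$
c=\frac1{64\sqrt d},\qquad\rho=\min\{R,c\varphi r\}.
$$
Then $\varphi\rho\geq c/2$. Divide the class into at most $2R^2/\rho^2$
groups, on each of which $t_n$ varies by at most $\rho^2$. Fix a group,
and let $e$ be one of its vectors $e_n$. Throughout the group,
$\|e_n-e\|\leq2\rho/r\leq2c\varphi$. We may therefore write
$$
e_n+\theta v_n=a_n(\theta)\big(e+\zeta_n(\theta)\big),\qquad
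\zeta_n(\theta)\perp e,\qquad\tfrac12\leq a_n(\theta)\leq2 .
$$
The component of $e_n$ orthogonal to $e$ has norm at most $2c\varphi$.
That of $v_n$ has norm between $(\frac12-2c)\varphi$ and $\varphi$. Hence
$$
\|\zeta_n(\theta)\|\leq(4c+2\theta)\varphi,\qquad
\|\zeta_n(1)\|\geq\varphi/8 .
$$

Take a cube in $e^\perp$ with center $0$ and half-side $8c\varphi$. It
lies in the open ball of radius $\varphi/8$. So $\zeta_n(0)$ is inside the
cube and $\zeta_n(1)$ is outside. The path $\zeta_n$ therefore meets one
of the $2(d-1)$ facets, and it does so at a parameter $\theta\geq2c$.
Assign $n$ to such a facet.

For a fixed facet, let $B'$ be the intersection of its affine hull with
the ball $\|\zeta\|\leq\varphi/8$. This is a ball of dimension $d-2$. By
\eqref{segment}, the functions $f_n(\zeta)=\langle e+\zeta,x_n\rangle$
assigned to the facet are exposed on $B'$ with margin $c$. For $m>n$ in
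the group and $\zeta\in B'$,
\begin{align*}
|f_m(\zeta)-f_n(\zeta)|
&\leq|\langle e_n,x_m-x_n\rangle|+(2c+\tfrac18)\varphi\|x_m-x_n\|\\
&\leq\frac{t_m-t_n}{2r}+(2c+\tfrac18)\varphi\,(t_m-t_n)^{1/2}
\leq\varphi\,(t_m-t_n)^{1/2}.
\end{align*}
Thus \eqref{holder} holds with the times $\varphi^2t_n$. By Lemma
\ref{chain}, the group has at most
$2(d-1)N_{d-2}(\varphi\rho/c)\lesssim(\varphi\rho)^p$ members.

The class therefore has $O((R/\rho)^2(\varphi\rho)^p)$ members. If
$\rho=R$, this is $O(R^p)$. Otherwise $\varphi=\rho/(cr)\lesssim\rho/R$,
and the bound is $O(R^p(\rho/R)^{2p-2})=O(R^p)$, because $p>1$. Summing
over classes and shells proves \eqref{weak}.
\end{proof}

\section{Applications of the main result}

The following theorem is a quantitative counterpart, for nested sets, of
\cite[Theorem 3.1]{HS} with $\theta_n=0$. It requires no continuity of
$T$.

\begin{theorem}\label{fix}
Let $C\subset\R^d$ be closed and convex, $d\geq2$, and let $T:C\to C$ have
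a fixed point. Let $\mu>0$ and $x_0\in K_0=C$. Suppose that closed convex
sets $K_n$ and points $x_n$ satisfy
$$
\left\{\begin{array}{l}
F(T)\subset K_{n+1}\subset\{z\in K_n:\|x_n-Tx_n\|\leq\mu\|x_n-z\|\},\\
x_{n+1}=P_{K_{n+1}}x_0 .
\end{array}\right.
$$
Put $\Delta=\dist(x_0,F(T))$. Then for every $p>\gamma_d$
$$
\sum_{n\geq0}\|x_n-Tx_n\|^p\leq c(d,p)(\mu\Delta)^p .
$$
In particular, at most $c(d,p)(\mu\Delta/\varepsilon)^p$ iterates have a
residual larger than $\varepsilon$.
\end{theorem}

\begin{proof}
We have $\|x_n-x_0\|\leq\Delta$ and
$\|x_n-Tx_n\|\leq\mu\dist(x_n,K_{n+1})$. Apply Theorem \ref{main} with
$i=0$.
\end{proof}

\begin{remark}
The monotone C method satisfies the hypothesis with $\mu=2/\alpha$, since
$\alpha\|x_n-Tx_n\|\leq\|x_n-y_n\|\leq2\|x_n-z\|$ for $z\in C_n$. Lemmas
5.1--5.3, 6.1 and 6.2 of \cite{HS} give values of $\mu$ for cuts of Mann
and Ishikawa type, for Lipschitz pseudo-contractions and strict
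pseudo-contractions. So Theorem \ref{fix} also applies to the nested
versions of those algorithms.
\end{remark}

An error bound turns the estimate into a rate in norm.

\begin{corollary}
In Theorem \ref{fix}, let $F(T)$ be closed and convex. Suppose that there
are $\kappa>0$ and $\theta\in(0,1]$ such that
$\dist(x,F(T))\leq\kappa\|x-Tx\|^\theta$ for all $x\in C$ with
$\|x-x_0\|\leq\Delta$. Then for every $p>\gamma_d$
$$
\|x_n-P_{F(T)}x_0\|=O\big(n^{-\theta/(p(2-\theta))}\big).
$$
\end{corollary}

\begin{proof}
The sequence $\tau_n=\Delta^2-\|x_n-x_0\|^2$ is nonincreasing. Since
$P_{F(T)}x_0\in K_n$,
$$
\|x_n-P_{F(T)}x_0\|^2\leq\tau_n\leq2\Delta\dist(x_n,F(T))
\leq2\Delta\kappa\mu^\theta\dist(x_n,K_{n+1})^\theta .
$$
Apply Theorem \ref{main} from the first index $i$ with $\tau_i\leq\tau$.
It shows that $O(\tau^{p/2-p/\theta})$ indices satisfy
$\tau/2<\tau_n\leq\tau$. By dyadic summation the same bound holds for the
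number of indices with $\tau_n>\tau$. Hence
$\tau_n=O(n^{-2\theta/(p(2-\theta))})$.
\end{proof}

Putting $p=2$ and $\theta=1$ gives the rate $n^{-1/2}$ that Pang \cite{P}
proved for Haugazeau's method.

\section{Lower bounds for generalized CQ algorithms}

We first construct long sequences on translates of a paraboloid whose
principal curvatures have very different sizes.

\begin{lemma}\label{example}
Let $d\geq2$. For every $\Lambda$ in an unbounded geometric progression
depending only on $d$, there are $N=\Lambda^{\gamma_d}$ points
$u_0=0,u_1,\dots,u_{N-1}$ in $\R^{d-1}$, vectors $\nu_n$ with
$1\leq\|\nu_n\|^2\leq d$, and times
$0=t_0\leq\dots\leq t_{N-1}\lesssim\Lambda^2\log\Lambda$, such that for
$n<n'$
\begin{gather}
\langle\nu_n,u_n-u_{n'}\rangle\geq\tfrac12,\label{e1}\\
\langle\nu_n-\nu_{n'},u_n-u_{n'}\rangle\geq\|\nu_n-\nu_{n'}\|^2,
\label{e2}\\
\|u_n-u_{n'}\|^2\leq t_{n'}-t_n.\label{e3}
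\end{gather}
\end{lemma}

\begin{proof}
Let $k=d-2$ and $j=\lfloor k/2\rfloor$. Let $\lambda\geq2$ be a power of
two, and put
$$
A=\lambda^{2^j},\qquad a_{2h-1}=a_{2h}=\lambda^{2^{h-1}}\quad
(1\leq h\leq j).
$$
Then $a_1\cdots a_{2j}=A^2/\lambda^2$. If $k$ is even, put $\Lambda=A^2$.
If $k$ is odd, put $a_k=A$ and $\Lambda=A^3$. In both cases
$N=\Lambda^2/\lambda^2$ equals $\Lambda^{\gamma_d}$.

To each $0\leq n<N$ we attach $i\in\mathbb Z^k$ and $l\geq0$. Read the
binary digits of $n$ in consecutive groups, starting from the least
significant digit. For $h=1,\dots,j$, a group of $2\log_2a_{2h}$ digits
supplies alternately the digits of two integers
$i_{2h-1},i_{2h}\in[0,a_{2h})$. If $k$ is even, the remaining digits form
the integer $l\in[0,A^2)$. If $k$ is odd, the next $2\log_2A$ digits
supply alternately the digits of $m_1,m_2\in[0,A)$, and the remaining
digits form $m_3\in[0,A^2)$. In that case we put
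$$
i_k=m_1-m_2,\qquad l=\tfrac14(m_1+m_2)+Am_3 .
$$
Define
$$
u_n=\big(a_1i_1,\dots,a_ki_k,\,-\tfrac12\|i\|^2-l\big),\qquad
\nu_n=(i_1/a_1,\dots,i_k/a_k,\,1).
$$
If primes denote the data of $n'$, then
\begin{equation}\label{ident}
\langle\nu_n,u_n-u_{n'}\rangle=\tfrac12\|i-i'\|^2+l'-l .
\end{equation}
So the left side of \eqref{e2} equals $\|i-i'\|^2$, and \eqref{e2}
follows.

For even $k$, \eqref{e1} follows from \eqref{ident}, since $l'\geq l$ and
$(i,l)\neq(i',l')$. Let $k$ be odd. If $m_3'>m_3$, then $l'-l\geq\frac12$.
If $m_1,m_2,m_3$ are all unchanged, then $l'=l$ and $i'\neq i$. In the
remaining case $m_3'=m_3$, and $m_1'>m_1$ or $m_2'>m_2$. With the integer
$y=|i_k'-i_k|$ this gives $l'-l\geq(2-y)/4$. So \eqref{ident} is at least
$\frac12y^2+\frac14(2-y)\geq\frac12$.

For \eqref{e3}, we claim that there is $c_1=c_1(d)$ such that
\begin{equation}\label{block}
\|u_n-u_{n'}\|^2\leq c_1\lambda^22^r
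\end{equation}
whenever $n$ and $n'$ differ only in their lowest $r\leq\log_2N$ digits.
An interleaved group for two integers in $[0,a)$ begins at the position
$r_0$ with $2^{r_0}=a^2/\lambda^2$. Each of these integers changes by at
most $2\cdot2^{(r-r_0)/2}=2\lambda2^{r/2}/a$. A unit change moves $u_n$ by
$O(a)$, so the group contributes $O(\lambda2^{r/2})$. The last group has
$2\log_2A$ digits. If it begins at $r_0$, its integer changes by at most
$2^{r-r_0}\leq A\,2^{(r-r_0)/2}$. For even $k$ we have
$2^{r_0}=A^2/\lambda^2$, and a unit change moves $u_n$ by $1$. For odd $k$
we have $2^{r_0}=A^4/\lambda^2$, and a unit change moves $u_n$ by $A$. In
both cases the contribution is at most $\lambda2^{r/2}$. This proves
\eqref{block}.

Finally put
$$
t_n=c_1\lambda^2\sum_{0\leq r<\log_2N}2^{r+1}\lfloor n/2^r\rfloor
\lesssim\Lambda^2\log\Lambda .
$$
If the highest digit in which $n<n'$ differ has position $r$, then
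$t_{n'}-t_n\geq c_1\lambda^22^{r+1}$. So \eqref{e3} follows from
\eqref{block}.
\end{proof}

\begin{theorem}\label{lowC}
Let $d\geq2$. For every large $R$ there are a strict contraction $T$ of
$\R^d$, a point $x_0$ with $\dist(x_0,F(T))\leq R$, and sets $C_n^*$,
admissible for every choice of $(\alpha_n)$, such that the monotone C
method satisfies
$$
\|x_n-Tx_n\|>1\quad\text{for all }n\leq c(d)R^{\gamma_d}/\log R,
$$
where $c(d)>0$.
\end{theorem}

\begin{proof}
Take the data of Lemma \ref{example} and put $\rho=t_{N-1}^{1/2}$, so that
$\|u_n\|\leq\rho$. Let $x_0=(u_0,0)=0$ and
$$
x_n=(u_n,s_n),\qquad s_n=(5\rho^2+2t_n-\|u_n\|^2)^{1/2}\geq2\rho
\qquad(1\leq n<N).
$$
For $1\leq n<m$, \eqref{e3} gives
$$
|s_m-s_n|\leq\frac{2(t_m-t_n)+2\rho\|u_m-u_n\|}{4\rho}
\leq(t_m-t_n)^{1/2}.
$$
Hence $\|x_m-x_n\|^2\leq2(t_m-t_n)=\|x_m\|^2-\|x_n\|^2$, that is,
$\langle x_n,x_m-x_n\rangle\geq0$. It follows that $x_n=P_{K_n}x_0$, where
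$K_n=\conv\{x_m:n\leq m<N\}$ for $1\leq n<N$.

Let $q=x_{N-1}$ and $c=1/(4d)$. Put $G_n=c(\nu_n,0)$ for $n<N-1$, and
$G_{N-1}=0$. By \eqref{e1},
\begin{equation}\label{strict}
\langle G_n,x_n-x_m\rangle\geq c/2>\|G_n\|^2\qquad(n<m<N).
\end{equation}
Together with \eqref{e2}, this verifies \eqref{coco}. Let $S$ be the
nonexpansive mapping given by Lemma \ref{kirsz}. Then $Sq=q$, and for
$n<m<N$
$$
\|x_n-Sx_n\|>c,\qquad\|Sx_n-x_m\|<\|x_n-x_m\| .
$$
For small $\kappa>0$, the same finitely many strict inequalities hold for
$Tx=(1-\kappa)Sx+\kappa q$. This mapping is a strict contraction with
$F(T)=\{q\}$.

By convexity of the norm, $x_m\in C_n$ for $m>n$, whatever $\alpha_n$ is.
So the sets $C_n^*=K_{n+1}$ for $n<N-1$, and $C_n^*=\{q\}$ afterwards, are
admissible. With them the monotone C method produces
$x_0,\dots,x_{N-1}$. The first $\Lambda^{\gamma_d}-1$ residuals exceed
$c$, while $\|q\|\lesssim\Lambda\sqrt{\log\Lambda}$. Rescale by $1/c$ and
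choose $\Lambda$ of order $R/\sqrt{\log R}$. As $\gamma_d<2$, the theorem
follows.
\end{proof}

For the other two methods a zigzag in the plane is enough. It is similar
in spirit to the slow examples in \cite[Section 7]{P}.

\begin{theorem}\label{lowQ}
Let $d\geq2$ and $R\geq16$. There is a nonexpansive $T:\R^d\to\R^d$ with
$\dist(0,F(T))\leq R$ such that the classical CQ and monotone Q methods,
with $x_0=0$ and $\alpha_n=1$, satisfy $\|x_n-Tx_n\|>1$ for all
$n\leq R^2/16$.
\end{theorem}

\begin{proof}
We place all the data in a plane. Put $H=R/2\geq8$,
$N=\lfloor H^2/4\rfloor$, $h_1=H$ and $h_{n+1}=h_n+2/h_n$. Then
$H\leq h_n\leq3H/2$ for $1\leq n\leq N$. For these $n$ define
$$
x_n=((-1)^n,h_n),\qquad G_n=c_n\big(\tfrac12(-1)^n,-1\big),\qquad
c_n=\tfrac45\big(1+2/h_n\big)\in[\tfrac45,1].
$$
Put $G_0=-x_1$, and attach the vector $0$ to the point $q=(0,2H)$. Direct
calculation gives, for $1\leq n<m\leq N$,
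\begin{equation}\label{zig}
\begin{gathered}
\langle x_n,x_m-x_n\rangle\geq0,\qquad
\langle x_n,x_{n+1}-x_n\rangle=0,\\
\langle G_n,x_n-x_{n+1}\rangle=\|G_n\|^2=\tfrac54c_n^2 .
\end{gathered}
\end{equation}

We check \eqref{coco}. For $1\leq n<m$, the second coordinates contribute
$$
(c_n-c_m)(h_m-h_n)\geq\tfrac54(c_n-c_m)^2
$$
to the left side. This suffices if $m-n$ is even. If $m-n$ is odd, the
first coordinates contribute $c_n+c_m$ to the left side and only
$\frac14(c_n+c_m)^2$ to the right. For the pair $(0,m)$, the left side
minus the right side is
$$
\langle x_1,x_m-x_1\rangle+\langle G_m,x_m-2x_1\rangle-\|G_m\|^2
\geq\tfrac12c_m(H-1)-\tfrac54c_m^2>0 .
$$
For the pairs involving $q$, we have
$\langle G_n,x_n-q\rangle\geq\frac12c_nH\geq\|G_n\|^2$ when $n\geq1$, and
$\langle G_0,x_0-q\rangle=2H^2\geq\|G_0\|^2$.

Lemma \ref{kirsz} now gives a nonexpansive $T$ with $Tq=q$ and
$\|x_n-Tx_n\|=2\|G_n\|>1$. Its cuts are
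$C_n=\{z:\langle G_n,x_n-z\rangle\geq\|G_n\|^2\}$. Clearly
$P_{C_0}0=x_1$. For $1\leq n<N$, \eqref{zig} shows that $x_{n+1}$ lies on
the boundaries of both $C_n$ and $Q_n$. It also lies in the cone spanned
by their inward normals $-G_n$ and $x_n$, because
$-\frac12\leq-1/h_{n+1}\leq1/h_n$. Hence $x_{n+1}=P_{C_n\cap Q_n}0$.
By \eqref{zig} again, $x_{n+1}\in Q_0\cap\dots\cap Q_n$. So the monotone Q
method produces the same points.
\end{proof}

\section{Relations of the four methods}

\begin{proof}[Proof of Theorem \ref{intro}]
By scaling we may take $\varepsilon=1$.

For the CQ and monotone Q methods, the upper bound is \eqref{old}. The
lower bound is Theorem \ref{lowQ} when $\alpha_n=1$. For other parameters
we use the same example with the admissible sets
$C_n^*=\{z:\|Tx_n-z\|\leq\|x_n-z\|\}$.

Since $x_n=P_{K_n}x_0$ implies $K_n\subset Q_n$, the monotone C and
monotone CQ methods produce the same iterates, as observed in \cite{HS}.
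For them the upper bound is Theorem \ref{fix} with $\mu=2/\alpha$, and the
lower bound is Theorem \ref{lowC}.
\end{proof}

\begin{remark}
The chain of implications in \cite{HS} thus has the following
quantitative form. In every dimension $d\geq2$, the complexity exponents
satisfy
$$
\underbrace{\text{CQ}=\text{monotone Q}}_{2}\ >\
\underbrace{\text{monotone C}=\text{monotone CQ}}_{\gamma_d}.
$$
The gap $2-\gamma_d$ is halved whenever the dimension increases by two.
Theorem \ref{lowC} also shows that Theorems \ref{main} and \ref{fix} fail
for every $p<\gamma_d$.
\end{remark}

\begin{remark}
By Theorems \ref{fix} and \ref{lowQ}, the strict separation also holds
between the classical methods of \cite{NT} and \cite{TTK} with
$\alpha_n=1$. The example in Theorem \ref{lowC}, however, uses the freedom
to choose $C_n^*$. We have not shown that the classical shrinking
projection method attains the exponent $\gamma_d$ for $d\geq3$; its
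exponent may be smaller. The endpoint $p=\gamma_d$ of Theorem \ref{main}
is also left open.
\end{remark}

\begin{thebibliography}{00}

\bibitem{H}
Y. Haugazeau, Sur les in\'equations variationnelles et la minimisation de
fonctionnelles convexes, Th\`ese, Universit\'e de Paris (1968).
\bibitem{BC}
H.H. Bauschke, P.L. Combettes, A weak-to-strong convergence principle for
Fej\'er-monotone methods in Hilbert spaces, Math. Oper. Res.
26:248--264 (2001).
\bibitem{NT}
K. Nakajo, W. Takahashi, Strong convergence theorems for nonexpansive
mappings and nonexpansive semigroups, J. Math. Anal. Appl.
279:372--379 (2003).
\bibitem{TTK}
W. Takahashi, Y. Takeuchi, R. Kubota, Strong convergence theorems by
hybrid methods for families of nonexpansive mappings in Hilbert spaces,
J. Math. Anal. Appl. 341:276--286 (2008).
\bibitem{SQ}
Y.F. Su, X.L. Qin, Monotone CQ iteration processes for nonexpansive
semigroups and maximal monotone operators, Nonlinear Anal.
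68:3657--3664 (2008).
\bibitem{HS}
S. He, T. Shi, Strong convergence theorems by generalized CQ method in
Hilbert spaces, arXiv preprint (2020).
\bibitem{P}
C.H.J. Pang, First order constrained optimization algorithms with
feasibility updates, arXiv:1506.08247 (2015).
\bibitem{L}
F. Lieder, On the convergence rate of the Halpern-iteration, Optim. Lett.
15:405--418 (2021).
\bibitem{MP}
P. Manselli, C. Pucci, Maximum length of steepest descent curves for
quasi-convex functions, Geom. Dedicata 38:211--227 (1991).
\bibitem{DDDL}
A. Daniilidis, G. David, E. Durand-Cartagena, A. Lemenant, Rectifiability
of self-contracted curves in the Euclidean space and applications,
J. Geom. Anal. 25:1211--1239 (2015).
\bibitem{ELR}
G. Ewald, D.G. Larman, C.A. Rogers, The directions of the line segments
and of the $r$-dimensional balls on the boundary of a convex body in
Euclidean space, Mathematika 17:1--20 (1970).
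\bibitem{BL}
I. B\'ar\'any, D.G. Larman, Convex bodies, economic cap coverings, random
polytopes, Mathematika 35:274--291 (1988).
\bibitem{M}
G.M. Morton, A computer oriented geodetic data base and a new technique
in file sequencing, Technical report, IBM, Ottawa (1966).
\bibitem{J}
F. John, Extremum problems with inequalities as subsidiary conditions,
in: Studies and Essays Presented to R. Courant, Interscience, New York,
187--204 (1948).
\bibitem{K}
M.D. Kirszbraun, \"Uber die zusammenziehende und Lipschitzsche
Transformationen, Fund. Math. 22:77--108 (1934).

\end{thebibliography}
\end{document}
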